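# Scheduled Gains for Noisy Consensus: Effective Resistance Accuracy on Reciprocal Networks up to a Sharp Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We ask how accurately $n$ agents can agree on their initial average after $T$ noisy measurements of their neighbors, if each stores only its state and updates it by convex combination. The gains are computed in advance from the network and the horizon. For every connected network with two-way links of equal noise variance in both directions, and $T\ge Cn^{3/2}$, we bring the mean square error at time $T$ within a factor $O(\log n)$ of the effective resistance bound. Under Gaussian noise, that bound limits even a central controller with all relative measurements. The order $\log n$ is necessary on some networks, while the factor is $O(1)$ on paths, expanders and grids of fixed dimension at least three. A version with decreasing gains converges in mean square and almost surely.**

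## I. INTRODUCTION

When agents measure each other with noise, averaging with constant weights generally fails to converge. Huang and Manton [5] showed that a decreasing step size gives mean square and almost sure consensus on every strongly connected digraph. The gains must be small enough to suppress noise and large enough to bring the states together. This raises a quantitative question. How accurate can such an algorithm be on a given network, and how much does its simplicity cost?

Later work established asymptotic normality [6] and convergence with changing weights [4], [12]. Kar and Moura [8] described the trade-off between speed and the variance of the limit. For fixed symmetric weights, Rajagopal and Wainwright [15] expressed the asymptotic error through the Laplacian spectrum. Iterate averaging was studied in [16], and noise free consensus in finite time in [3]. Noorshams and Wainwright [14] used routing and additional stored variables to obtain running times that scale with the diameter, up to logarithms, on cycles, planar grids and random geometric graphs. These results do not determine the best error over all choices of gains.

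A natural benchmark comes from centralized estimation with relative measurements, where the optimal variance is an effective resistance [2]. Resistance also describes the steady state of certain constant weight algorithms [7], but that calculation does not charge for the time needed to reach steady state.

Let $V_T$ be the smallest mean square error per agent at time $T$, over all gain schedules and in the worst case over initial states. Let $R$ be half the mean effective resistance between two nodes, with noise variances as resistances. The benchmark is $V_T\ge R/(2T)$. For connected reciprocal networks, meaning two-way links with equal variances in both directions, we prove

$$V_T\le C\,\frac{R\log n}{T},\qquad T\ge Cn^{3/2},$$

where $C$ is an absolute constant (Theorem 10). Whenever $n$ is a power of two, some reciprocal network has $V_T\ge R\log_2 n/(24T)$ (Theorem 3). Thus the worst case loss of stochastic approximation has exact order $\log n$. By contrast, symmetric gains lose a factor of order at least $n^2/\log^2 n$ on a path as $T\to\infty$, however they are scheduled (Proposition 12).

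For general strongly connected digraphs we obtain a factor $O(\kappa\log^2n)$, where $\kappa$ measures the cost of respecting link directions (Theorem 5). For reciprocal networks we also construct convergent algorithms that retain the sharp bound at geometrically spaced times (Theorem 11). All our schedules require a common clock and offline knowledge of the network.

The proof treats the backward product of the weight matrices as a transport of mass. We alternate between collecting the mass on a sparse set of nodes and mixing it there by electrical flows. Choosing flows successively to decrease a quadratic potential is an idea from the cut-matching game [9]. Here each flow must also be charged for the noise it admits.

## II. THE PROBLEM FORMULATION

Let $G$ be a digraph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and let $\mathcal N_i$ be the set of agents that agent $i$ measures. An ordered pair $(i,k)$ with $k\in\mathcal N_i$ is called a *link*. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^{\top}/n$, $\Pi=I-J$ and $\bar x=\mathbf 1^{\top}x/n$.

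### A. The Measurement Model

Agent $i$ has state $x_t^i\in\mathbb R$ and observes

$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_i,\quad t\ge0. \tag{1}$$

**(A1)** $G$ is strongly connected. □

**(A2)** The noises are independent over $i,k,t$ and independent of $x_0$. Each $w_t^{ik}$ has mean zero and variance $\sigma_{ik}^2\in(0,\infty)$. □

**(A3)** The network is *reciprocal*: if $(i,k)$ is a link, then so is $(k,i)$, and $\sigma_{ik}=\sigma_{ki}$. □

We assume (A1) and (A2) throughout, and (A3) where stated.

### B. The Stochastic Approximation Algorithm

The update is

$$x_{t+1}^i=x_t^i+\sum_{k\in\mathcal N_i}a_t^{ik}(y_t^{ik}-x_t^i),\qquad a_t^{ik}\ge0,\quad \sum_k a_t^{ik}\le1. \tag{2}$$

A deterministic array $(a_t^{ik})$ is a *schedule*. The algorithm of [5] has $a_t^{ik}=a_tb_{ik}$, and general time-varying weights appear in [4]. In vector form,

$$x_{t+1}=A_tx_t+\xi_t,\qquad \xi_t^i=\sum_k a_t^{ik}w_t^{ik}.$$

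Here $A_t$ is any *admissible* matrix, that is, a stochastic matrix whose off-diagonal entries vanish outside the links.

### C. Accuracy and Effective Resistance

*Definition 1:* The optimal error at horizon $T$ is

$$V_T=\inf_{\text{schedules}}\ \sup_{x_0\in\mathbb R^n}\frac1nE|x_T-\bar x_0\mathbf 1|^2. \qquad\square$$

Define the Laplacian

$$L=\frac12\sum_{\text{links}}\sigma_{ik}^{-2}(e_i-e_k)(e_i-e_k)^{\top},$$

with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^+$. Under (A3), it has conductances $c_{ik}=\sigma_{ik}^{-2}$. With $h=\lfloor\log_2n\rfloor$, put

$$R=\frac1n\operatorname{tr}L^+,\qquad R^\sharp=\frac1n\Big(\sum_{b=1}^h\sqrt{2^b/\lambda_{2^b}}\Big)^2. \tag{3}$$

The mean effective resistance between two independent uniform nodes is $2R$. Since the eigenvalues are ordered, $nR\le\sum_b2^b/\lambda_{2^b}\le2nR$. The Cauchy–Schwarz inequality then gives

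$$R\le R^\sharp\le2hR. \tag{4}$$

## III. LOWER BOUNDS

A *relative protocol* is any rule whose state increments are measurable functions of the differences $y_s^{ik}-x_s^i$ observed so far, anywhere in the network. It may be centralized and nonlinear, with unlimited memory. The next lemma is the classical resistance bound [2] in our setting.

*Lemma 2:* For Gaussian noise, every relative protocol satisfies $\sup_{x_0}n^{-1}E|x_T-\bar x_0\mathbf 1|^2\ge R/(2T)$. For any noise satisfying (A2), $V_T\ge R/(2T)$.

*Proof:* Put $o_t^{ik}=x_0^k-x_0^i+w_t^{ik}$. By induction, $x_T-x_0$ is a function of the $o_t^{ik}$ with $t<T$.

Suppose more generally that $x_T-x_0$ is a function of linear Gaussian observations of $x_0$ with information matrix $M$. Under the prior $N(0,\alpha^{-1}I)$, the conditional covariance of $x_0$, and hence of $x_T$, is $(M+\alpha I)^{-1}$. Since $|x_T-\bar x_0\mathbf 1|\ge|\Pi x_T|$,

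$$\sup_{x_0}E|x_T-\bar x_0\mathbf 1|^2\ge\operatorname{tr}\Pi(M+\alpha I)^{-1}. \tag{5}$$

Take $M=2TL$ and let $\alpha\to0$. The second assertion follows because the error of (2) depends on the noise only through its variances. □

Algorithm (2) has a further handicap: at each step an agent retains only one linear combination of its measurements. This can cost a logarithm.

*Theorem 3:* For each $n=2^h$ there is a network satisfying (A1)–(A3) such that $V_T\ge hR/(24T)$ for all $T\ge1$.

*Proof:* Partition the nodes into nested dyadic blocks. Let $2^{d(i,k)}$ be the size of the smallest block containing $i$ and $k$. Take all links, with $\sigma_{ik}^2=4^{d(i,k)}$. We may assume Gaussian noise.

For $1\le j\le h$, let $\Pi_j$ project onto the vectors that are constant on blocks of size $2^{j-1}$ and sum to zero on blocks of size $2^j$. Then $\sum_j\Pi_j=\Pi$, $\operatorname{rank}\Pi_j=n2^{-j}$ and $|\Pi_je_i|^2=2^{-j}$. On the range of $\Pi_j$, the eigenvalue of $L$ is $2^{-j}+\sum_{j<d\le h}2^{-d-1}$. Hence $R\le h$.

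For any schedule, $x_T-x_0$ is a function of the independent observations $\sum_ka_t^{ik}o_t^{ik}$. Fix $t,i$ with nonzero gains $a_k=a_t^{ik}$, and put

$$v=\sum_ka_k(e_k-e_i),\qquad s_d^2=\sum_{k:\,d(i,k)=d}4^da_k^2.$$

This observation contributes $vv^{\top}/\sum_ds_d^2$ to $M$.

There are $2^{d-1}$ nodes $k$ with $d(i,k)=d$, so their gains sum to at most $2^{-(d+1)/2}s_d$. Also $\Pi_j(e_k-e_i)=0$ when $d(i,k)<j$. Therefore

$$2^j|\Pi_jv|\le\sqrt2\sum_{d\ge j}2^{-(d-j)/2}s_d.$$

Let $X=\sum_j2^j\Pi_j$. Young's convolution inequality gives

$$|Xv|^2\le2(1-2^{-1/2})^{-2}\sum_ds_d^2\le24\sum_ds_d^2,$$

so $\operatorname{tr}XMX\le24nT$. By Cauchy–Schwarz,

$$(nh)^2=(\operatorname{tr}X)^2\le\operatorname{tr}\big(X(M+\alpha I)X\big)\,\operatorname{tr}\Pi(M+\alpha I)^{-1}.$$

Letting $\alpha\to0$ in (5) yields $V_T\ge h^2/(24T)\ge hR/(24T)$. □

## IV. SCHEDULES FROM ACYCLIC FLOWS

We design schedules backward from the horizon. Put $W_s=A_{T-1-s}$, $P_0=I$ and $P_{s+1}=P_sW_s$. Then

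$$x_T=P_Tx_0+\sum_{s<T}P_s\xi_{T-1-s}.$$

For a stochastic matrix $P$, define the *mass* and *profile* of node $i$ by

$$\nu_i=\mathbf 1^{\top}Pe_i,\qquad z_i=Pe_i/\nu_i,$$

with $z_i=0$ if $\nu_i=0$. The masses sum to $n$, and nonzero profiles are probability vectors.

Multiplication by $W_s$ sends the mass $\gamma_s(i,k)=\nu_{s,i}W_s(i,k)$ from $i$ to $k$. The new profile at $k$ is the average of the old profiles, weighted by $\gamma_s(\cdot,k)$. By (A2),

$$E|x_T-P_Tx_0|^2=\sum_{s<T}\sum_{\text{links}}\sigma_{ik}^2\,\gamma_s(i,k)^2\,|z_{s,i}|^2. \tag{6}$$

We call this sum the *cost*. If $P_T=J$, the error in Definition 1 is the cost divided by $n$, for every $x_0$. Unused steps are filled with identity matrices.

A *flow* is a nonnegative function $f$ on the links. Its divergence is $(\operatorname{div}f)_i=\operatorname{out}(i)-\operatorname{in}(i)$, the total flow leaving $i$ minus that entering it. It is *acyclic* if its support has no directed cycle.

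*Lemma 4:* Let $\nu,\nu'\ge0$ have total mass $n$, and let $f$ be an acyclic flow with divergence $\nu-\nu'$. For each integer $N\ge1$ there are $N+n-1$ admissible matrices carrying $\nu$ to $\nu'$. On each link, $\gamma_s(i,k)$ equals $f(i,k)/N$ at $N$ steps and is zero at the others. Moreover:

(i) their product $W$ satisfies $\nu_iW(i,i)\ge\nu_i-\operatorname{out}(i)$;

(ii) if $\nu,\nu'\ge\eta\mathbf 1$ with $\eta>0$, every gain is at most $n/(\eta N)$.

*Proof:* Rank the nodes $0,\dots,n-1$ so that flow goes from lower to higher rank. The node $i$ of rank $q$ ships $f(i,k)/N$ along each link $(i,k)$ at steps $q,\dots,q+N-1$.

Before its $l$th shipment, it has received at least $l$ shipments from each upstream neighbor. After making that shipment, and without counting simultaneous arrivals, it retains at least

$$\nu_i+\frac lN\big(\operatorname{in}(i)-\operatorname{out}(i)\big)=\Big(1-\frac lN\Big)\nu_i+\frac lN\nu_i'\ge0.$$

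Dividing shipments by current masses therefore defines admissible matrices. A node with nothing to ship has an identity row. The final masses are $\nu'$.

At most $\operatorname{out}(i)$ of the original mass at $i$ ever leaves it, which gives (i). An acyclic flow decomposes into paths, here of total value at most $n$, so $f(i,k)\le n$. Together with the display, this gives (ii). □

For $d\perp\mathbf 1$, let $\mathcal E(d)$ be the minimum of $\sum\sigma_{ik}^2f(i,k)^2$ over flows with divergence $d$. A minimizer is acyclic, since removing a cycle lowers the sum. Define

$$\kappa=\sup_{0\ne d\perp\mathbf 1}\frac{\mathcal E(d)}{d^{\top}L^+d}.$$

By (A1), $\mathcal E$ is finite. It is also convex and homogeneous of degree two, so $\kappa<\infty$, although $\kappa$ can be large. Under (A3), Thomson's principle gives $\kappa=1$.

*Theorem 5:* Let $p=\lceil\log_2n\rceil+1$. Under (A1) and (A2),

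$$V_T\le4\kappa p^2R/T,\qquad T\ge2np.$$

*Proof:* Put $k_0=n$ and $k_{j+1}=\lceil k_j/2\rceil$ until $k_{p-1}=1$, and put $k_p=n$. Order the nodes uniformly at random. Let $\nu^j$ place mass $n/k_j$ on each of the first $k_j$ nodes.

In phase $j=0,\dots,p-1$, apply Lemma 4 to a minimizing flow for $d^j=\nu^j-\nu^{j+1}$, with $N=\lfloor T/p\rfloor-n+1\ge T/(2p)$. Once all mass is on one node, the rows of $P_s$ are equal, and they remain so. Since $\nu^p=\mathbf 1$, the final product is $J$.

At the start of phase $j$, all profile entries are at most $k_j/n$. Averaging preserves this, so $|z_{s,i}|^2\le k_j/n$ throughout the phase. Its cost is thus at most $k_j\mathcal E(d^j)/(nN)$.

The vector $d^j$ is a random permutation of a fixed zero-sum vector, and $|d^j|^2=n^2|k_{j+1}^{-1}-k_j^{-1}|\le n^2/k_j$. By symmetry,

$$E\,(d^j)^{\top}L^+d^j=|d^j|^2\,\frac{\operatorname{tr}L^+}{n-1}\le\frac{2n^2R}{k_j}.$$

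Some ordering therefore has total cost at most $2\kappa npR/N$, which proves the bound. □

## V. THE SHARP UPPER BOUND

We now assume (A3). Theorem 5 gains only by shrinking the set that carries the mass. To do better we also mix the profiles within that set, and measure progress by

$$\chi(P)=\sum_i\nu_i|z_i|^2.$$

Thus $\chi(I)=n$ and $\chi(J)=1$. If $W$ is stochastic and $PW$ has masses $\nu'$ and profiles $z'$, the variance identity gives

$$\sum_i\nu_iW(i,k)|z_i|^2-\nu_k'|z_k'|^2=\sum_i\nu_iW(i,k)|z_i-z_k'|^2. \tag{7}$$

Summing over $k$,

$$\chi(P)-\chi(PW)=\sum_{i,k}\nu_iW(i,k)|z_i-z_k'|^2\ge0. \tag{8}$$

For $\phi\in\mathbb R^n$, the electrical flow $f(i,k)=c_{ik}(\phi_i-\phi_k)^+$ is acyclic and has divergence $L\phi$. If $\nu-L\phi\ge0$, Lemma 4 applies. We call the result a *move* with potential $\phi$ and duration $N$. Write $\operatorname{osc}\phi=\max\phi-\min\phi$.

*Lemma 6:* A move starting from $P$ costs at most $\chi(P)\operatorname{osc}\phi/N$.

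*Proof:* Assume $\min\phi=0$ and put $\Psi_s=\sum_i\phi_i\nu_{s,i}|z_{s,i}|^2$. By (7),

$$\Psi_s-\Psi_{s+1}\ge\sum_{\text{links}}\gamma_s(i,k)(\phi_i-\phi_k)|z_{s,i}|^2.$$

Whenever $\gamma_s(i,k)>0$ on a link, $\phi_i-\phi_k=N\sigma_{ik}^2\gamma_s(i,k)$. The right side is therefore $N$ times the cost of step $s$. Now sum over $s$, noting that $\Psi$ is nonnegative and starts at no more than $\chi(P)\operatorname{osc}\phi$. □

We next choose the sparse sets. For nonempty $S\subset\mathcal N$, let $H$ be the harmonic extension matrix: $Hf=f$ on $S$ and $LHf=0$ off $S$. It is nonnegative with row sums one. The Schur complement $L_S=H^{\top}LH$ is the Laplacian of a connected weighted graph on $S$. Extending vectors on $S$ by zero, we have $LHf=L_Sf$.

Let $\phi^S\ge0$ vanish on $S$ and satisfy $L\phi^S=1$ off $S$. Put

$$\nu^S=\mathbf 1-L\phi^S.$$

This vector vanishes off $S$. Since $H^{\top}L\phi^S=0$, on $S$ it equals $H^{\top}\mathbf 1\ge\mathbf 1$. The move with potential $\phi^S$ thus collects uniform mass onto $S$.

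*Lemma 7:* Let $2\le j\le n$ and $\tau=1/\lambda_j$. There is a nonempty set $S$ with the following properties.

(i) $0\le\phi^S\le6\tau$.

(ii) For $\psi\in\mathbb R^S$ and $v\in S$, the electrical flow of $H\psi$ satisfies

$$\operatorname{in}(v)+\operatorname{out}(v)\le\nu_v^S\operatorname{osc}\psi/\tau.$$

(iii) Among any $j$ nonzero functions on $S$ with disjoint supports, at least one satisfies

$$\sum_v\nu_v^Sf_v^2\le26\tau f^{\top}L_Sf.$$

*Proof:* See Appendix. □

Property (ii) lets a node of $S$ keep much of its mass while other mass arrives, so arrivals must mix with it. To ensure that different profiles meet, we find many separated groups of profiles.

*Lemma 8:* Let $P$ be doubly stochastic with $\chi(P)\ge2^b$, where $b\ge5$ is an integer. There is an integer $r\ge0$ for which the following holds with

$$j=2^{b+14r-4},\qquad y^2=2^{-19r-19}.$$

There are $4j$ nodes $a$ such that the balls with centers $z_a$ and radii $\rho_a=4^{-r}|z_a|/2$ are disjoint, and the functions $g_a(z)=(\rho_a-|z-z_a|)^+$ satisfy

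$$\sum_ig_a(z_i)^2\ge y^2. \tag{9}$$

*Proof:* Let $\omega(i,r)$ be the sum of $|z_k|^2$ over those $k$ with $|z_k-z_i|\le4^{-r}|z_i|$. If $|z_k-z_i|\le|z_i|$, then $|z_k|^2\le2z_k^{\top}z_i$. All these inner products are nonnegative, and $\sum_kz_k^{\top}z_i=\mathbf 1^{\top}z_i=1$. Hence $\omega(i,0)\le2$.

Let $r(i)$ be the least $r\ge0$ with $\omega(i,r+1)>2^{1-15(r+1)}$. It exists because $\omega(i,\cdot)\ge|z_i|^2>0$, and it satisfies $\omega(i,r(i))\le2^{1-15r(i)}$. Choose $r$ with

$$\sum_{i:\,r(i)=r}|z_i|^2\ge2^{-r-1}\chi(P).$$

Among the nodes with $r(i)=r$, repeatedly select a remaining node $a$ with largest $|z_a|$, and delete all $k$ with $|z_k-z_a|\le4^{-r}|z_a|$. Each selection removes at most $2^{1-15r}$ from the displayed sum. There are therefore at least $2^{b+14r-2}=4j$ selections, and we keep $4j$ of them. Distinct selected nodes satisfy $|z_a-z_{a'}|>4^{-r}\max(|z_a|,|z_{a'}|)$, so the balls are disjoint.

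If $|z_i-z_a|\le4^{-r-1}|z_a|$, then $g_a(z_i)\ge4^{-r-1}|z_a|\ge4^{-r}|z_i|/5$. The sum in (9) is thus at least $16^{-r}\omega(a,r+1)/25\ge y^2$. □

*Lemma 9:* There is an absolute constant $c_0\in(0,1/4]$ with the following property. Put $\eta=c_0/n^2$. Let $P$ be doubly stochastic with $2^b\le\chi(P)<2^{b+1}$, $b\ge5$, and take $r,j$ from Lemma 8. For any prescribed durations, there are three successive moves such that:

(i) each potential has oscillation at most $7/\lambda_j$;

(ii) the masses after each move are at least $\eta$, and the final matrix is doubly stochastic;

(iii) $\chi$ decreases by at least $c_02^{b-6r}$.

*Proof:* Note that $2\le j\le n$. Take $\tau$ and $S$ from Lemma 7. Until the last paragraph we use only $0<\eta\le1/2$.

*Step 1. The moves.* The first move has potential $(1-\eta)\phi^S$. It produces the masses

$$\nu=(1-\eta)\nu^S+\eta\mathbf 1$$

and profiles that we denote by $z_i'$. Off $S$ the masses equal $\eta$. On $S$ we have $\max(1,\nu_v^S/2)\le\nu_v\le\nu_v^S$.

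Define $f_a(v)=g_a(z_v')$ for $v\in S$. These functions have disjoint supports. For signs $\varepsilon_a=\pm1$, put

$$\psi=\frac\tau8\sum_a\frac{\varepsilon_af_a}{\rho_a},\qquad F(z)=\sum_a\varepsilon_a\rho_ag_a(z).$$

Averaging over independent uniform signs shows that they can be chosen so that

$$\sum_{v\in S}F(z_v')(L_S\psi)_v\ge\frac\tau8\sum_af_a^{\top}L_Sf_a. \tag{10}$$

The second move has potential $H\psi$. It produces masses $\nu'=\nu-L_S\psi$ and profiles $z_i''$. Since $\operatorname{osc}\psi\le\tau/4$, Lemma 7(ii) gives $\operatorname{in}(v)+\operatorname{out}(v)\le\nu_v/2$ on $S$. Let $W$ be the product for this move, and put $\Gamma(i,k)=\nu_iW(i,k)$. Using Lemma 4(i), we obtain

$$\nu_v/2\le\nu_v'\le3\nu_v/2\le3\Gamma(v,v),\qquad v\in S. \tag{11}$$

Off $S$, $\nu'=\nu$.

The third move has potential $-(1-\eta)\phi^S-H\psi$ and restores the masses $\mathbf 1$. This proves (i) and (ii). Let $\delta$ be the total decrease of $\chi$, and put $\delta'=\delta+\eta n$.

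*Step 2. Either the first move mixes, or many groups survive it.* Since the balls are disjoint,

$$\sum_a|g_a(z)-g_a(\tilde z)|\le|z-\tilde z|,\qquad\sum_ag_a(z)^2\le1. \tag{12}$$

Put $y_a=(\sum_ig_a(z_i)^2)^{1/2}$ and $Y_a=(\sum_{v\in S}\nu_vf_a(v)^2)^{1/2}$. Regard the product matrix of the first move as a measure on pairs $(i,k)$, with marginals $\mathbf 1$ and $\nu$. Then $y_a$ and $Y_a$ are the $L^2$ norms of $g_a(z_i)$ and $g_a(z_k')1_{\{k\in S\}}$. The triangle inequality, (8) and (12) give

$$\sum_a(y_a-Y_a)^2\le\delta+\eta n=\delta'.$$

Suppose that $\delta'<jy^2/2$. By (9), at least $2j$ of the $4j$ indices have $Y_a\ge y/2$. At most $j-1$ of these violate the inequality of Lemma 7(iii). Hence $\tau\sum_af_a^{\top}L_Sf_a\ge jy^2/104$. Since $\Gamma$ has marginals $\nu$ and $\nu'$, (10) yields

$$\sum_{i,k}\Gamma(i,k)\big(F(z_i')-F(z_k')\big)\ge jy^2/832. \tag{13}$$

*Step 3. In the latter case the second move mixes.* A point $z$ in the ball of $a$ has $|z|\ge|z_a|/2$, so $\rho_a\le4^{-r}|z|$. With (12), this gives

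$$|F(z)-F(\tilde z)|\le4^{-r}(|z|+|\tilde z|)\,|z-\tilde z|.$$

Since $\nu'\le3\nu/2$,

$$\sum_{i,k}\Gamma(i,k)(|z_i'|+|z_k'|)^2\le5\chi(P).$$

By (8) and (11), $\sum_{k\in S}\nu_k'|z_k'-z_k''|^2\le3\delta$. The corresponding sum off $S$ is at most $2\eta n$. Inserting $z_k''$ and using (8) again,

$$\sum_{i,k}\Gamma(i,k)|z_i'-z_k'|^2\le2\delta+2\sum_k\nu_k'|z_k'-z_k''|^2\le8\delta'.$$

Cauchy–Schwarz in (13) now shows that

$$(jy^2/832)^2\le40\cdot16^{-r}\chi(P)\,\delta'. \tag{14}$$

Thus either $\delta'\ge jy^2/2$ or (14) holds. We have $jy^2=2^{b-5r-23}$ and $\chi(P)<2^{b+1}$. In both cases $\delta'\ge2c_02^{b-6r}$ for an absolute $c_0\in(0,1/4]$. Finally, $2^{14r}\le j\le n$, so the choice $\eta=c_0/n^2$ gives $\eta n\le c_02^{b-6r}$. This proves (iii). □

*Theorem 10:* There is an absolute constant $C$ such that, under (A1)–(A3) and for every $T\ge Cn^{3/2}$, some schedule has $A_{T-1}\cdots A_0=J$ and cost at most $CnR^\sharp/T$. Consequently,

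$$\frac R{2T}\le V_T\le\frac{CR^\sharp}T\le\frac{2CR\log_2n}T. \tag{15}$$

*Proof:* Start from $P=I$ and apply Lemma 9 as long as $\chi(P)\ge32$. Call each application a *round* of type $(b,r)$. Since $\chi$ never increases, there are at most $2^{6r+1}/c_0$ rounds of each type, whatever durations are used. Only types with $2^{b+14r-4}\le n$ occur. Summing the geometric series in $r$ and then in $b$ bounds the number of rounds by $O(n^{3/7})$.

When $\chi<32$, choose a node $o$ with $L^+_{oo}\le R$. Make two last moves, with potentials $\phi^{\{o\}}$ and $-\phi^{\{o\}}$. The first puts all mass on $o$ and the second restores uniform mass, so the final product is $J$.

Here $\phi_i^{\{o\}}=n(L^+_{oo}-L^+_{io})$. The maximum principle gives $(e_i-e_v)^{\top}L^+(e_o-e_v)\ge0$ for every $v$. Averaging over $v$ gives $L^+_{io}\ge-R$. Hence $0\le\phi^{\{o\}}\le2nR$.

Assign to each move a number $\ell$ with $\ell^2\ge\chi\operatorname{osc}\phi$. For the last two moves take $\ell=8\sqrt{nR}$. In a round of type $(b,r)$ take

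$$\ell=\sqrt{14\cdot2^b/\lambda_j}\le15\cdot2^{-7r}\sqrt{j/\lambda_j}.$$

For fixed $r$, distinct values of $b$ give distinct powers of two $j\in[2,n]$. By (3) and (4),

$$\sum_{\text{moves}}\ell\le16\sqrt{nR}+\frac{90}{c_0}\sum_{r\ge0}2^{-r}\sqrt{nR^\sharp}\le\Lambda,\qquad\Lambda:=\Big(16+\frac{180}{c_0}\Big)\sqrt{nR^\sharp}.$$

Give each move the duration $N=\lceil T\ell/(2\Lambda)\rceil$. This is legitimate because the type of a round is known before its moves are constructed. The total number of steps is at most $T/2+O(n^{10/7})$, which is at most $T$ for large enough $C$. By Lemma 6, the cost is at most $\sum\ell^2/N\le2\Lambda^2/T$. Lemma 2 and (4) complete (15). □

By Theorem 3, the factor $\log_2n$ in (15) cannot be replaced by $o(\log n)$.

## VI. MEAN SQUARE AND ALMOST SURE CONVERGENCE

The small mass $\eta$ left on every node keeps the gains small. This lets us recover both consensus notions of [5].

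*Theorem 11:* Assume (A1)–(A3), let $T\ge Cn^{3/2}$, and put $t_m=(2^m-1)T$. There is a schedule with $a_t^{ik}=O(1/t)$ such that, for every $x_0\in\mathbb R^n$, all states converge in mean square and almost surely to a common limit $x^*$. Moreover,

$$Ex^*=\bar x_0,\qquad E(x^*-\bar x_0)^2\le2CR^\sharp/T,$$

$$\frac1nE|x_{t_m}-x^*\mathbf 1|^2\le6CR^\sharp/t_m,\qquad m\ge1. \tag{16}$$

At general times the mean square error is $O(1/t)$. The constants in both $O(1/t)$ statements may depend on the network and on $T$.

*Proof:* On $[t_m,t_{m+1})$ use Theorem 10 with horizon $2^mT$. For $m\ge1$, multiply the last two potentials by $1-\eta$. The cost bound is unchanged, and the product $\Phi_m$ is still doubly stochastic.

After the first of these two moves, node $o$ contributes at most $1$ to $\chi$, and every other node at most $\eta$. Hence $\|\Phi_m-J\|_F^2=\chi(\Phi_m)-1\le\eta n\le1/4$. Also $\Phi_0=J$.

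Put $B=CR^\sharp/T$. Then $x_{t_{m+1}}=\Phi_mx_{t_m}+\zeta_m$, where the $\zeta_m$ are independent and centered, with $n^{-1}E|\zeta_m|^2\le2^{-m}B$. The averages $\bar x_{t_m}$ form a martingale. It converges almost surely and in mean square to some $x^*$ with mean $\bar x_0$, and

$$E(x^*-\bar x_{t_m})^2\le2^{1-m}B.$$

The numbers $d_m=n^{-1}E|\Pi x_{t_m}|^2$ satisfy $d_1\le B$ and $d_{m+1}\le d_m/4+2^{-m}B$. Thus $d_m\le2^{2-m}B$, and (16) follows.

Every move has $\ell\ge\lambda_n^{-1/2}$. By Lemma 4(ii), the gains on $[t_m,t_{m+1})$ are therefore $O(2^{-m})$. In particular, $\sum_t\|A_t-I\|_\infty\le K$ over each such interval, with $K$ independent of $m$.

On this interval put $M_t=\sum_{s=t_m}^{t-1}\xi_s$ and $q_t=x_t-\bar x_{t_m}\mathbf 1-M_t$. Then $q_{t+1}=A_tq_t+(A_t-I)M_t$, so

$$\max_{t_m\le t\le t_{m+1}}\|x_t-\bar x_{t_m}\mathbf 1\|_\infty\le|\Pi x_{t_m}|+(K+1)\max_t|M_t|.$$

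By Doob's inequality, the right side has second moment $O(2^{-m})$. This gives the $O(1/t)$ error. These moments are summable, which gives almost sure convergence. □

An agent that reports its state at the most recent $t_m$ thus has the accuracy (16), within a factor three, at all times $t\ge T$.

## VII. EXAMPLES AND COMPARISON WITH SYMMETRIC GAINS

The usual way to obtain an unbiased average is to preserve it in expectation at every step, as in [8], [12], [15]. On a tree this forces $A_t$ to be symmetric. Our schedules restore the average only at the end of a round, and the following bound shows that the difference matters. Its proof uses Nash's idea of controlling displacement by entropy [13].

*Proposition 12:* Assume (A1)–(A3), with unit noise variances. Let $m$ be the number of links and $D=n^{-2}\sum_{u,v}\operatorname{dist}(u,v)$. Let $x_0$ have mean zero and covariance $I$. For any schedules with symmetric $A_t$, possibly different for each horizon,

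$$\liminf_{T\to\infty}\frac TnE|x_T-\bar x_0\mathbf 1|^2\ge\frac{D^4}{m\ln^2n}.$$

*Proof:* It suffices to consider horizons along which the scaled error is bounded. The total squared error is $\|P_T-J\|_F^2$ plus the cost, so $P_T\to J$ and the cost tends to zero. All masses equal one and $|z_{s,i}|^2\ge1/n$. By (6), the largest gain tends to zero, so we may assume $W_s(i,i)\ge1/2$.

Fix $u$, and let $p$ be row $u$ of $P_s$. By symmetry, $(pW_s)_i$ is a convex combination of $p_i$ and the numbers $(p_i+p_k)/2$, the latter with weights $2W_s(i,k)$. Concavity and Pinsker's inequality show that this step increases the entropy of $p$ by at least

$$\frac12\sum_{\text{links}}W_s(i,k)\frac{(p_i-p_k)^2}{p_i+p_k},$$

where $0/0=0$. These increases total at most $\ln n$. The mean distance from $u$ increases by at most $\frac12\sum_{\text{links}}W_s(i,k)|p_i-p_k|$.

Let $D_u$ be the final mean distance, and put $Q_u=\sum_s\sum_{\text{links}}P_s(u,i)W_s(i,k)$. Cauchy–Schwarz gives $D_u^2\le Q_u\ln n$. Row $u$ contributes at least $Q_u^2/(mT)\ge D_u^4/(mT\ln^2n)$ to the cost. Since $n^{-1}\sum_uD_u\to D$, Jensen's inequality finishes the proof. □

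On the cubic grid of fixed dimension $d$ with unit variances, $\lambda_j\asymp(j/n)^{2/d}$ for $j\ge2$, and $D\asymp n^{1/d}$. On bounded degree expanders, $\lambda_j\asymp1$ for $j\ge2$. The table gives the resulting orders of $T$ times the error per agent, for large $T$.

| Network | Lower bound $R$ | Attained $R^\sharp$ | Symmetric gains, at least |
|---|---|---|---|
| Path | $n$ | $n$ | $n^3/\log^2n$ |
| Grid, $d=2$ | $\log n$ | $\log^2n$ | $n/\log^2n$ |
| Grid, $d=3$ | $1$ | $1$ | $n^{1/3}/\log^2n$ |
| Grid with $d\ge4$, or expander | $1$ | $1$ | no separation claimed |

On the planar grid, error $\delta$ is reached in $O(n^{3/2}+\delta^{-1}\log^2n)$ steps. For initial error of order one, the guarantee in [14] is $O(\sqrt n\,\delta^{-2})$. Our bound is better at high accuracy and needs no messages other than the states. The bound in [14] is better at fixed accuracy.

## VIII. CONCLUSIONS

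On connected reciprocal networks and for $T\ge Cn^{3/2}$, convex updates without memory attain the centralized resistance bound at time $T$ up to a factor $O(\log n)$. This order is optimal in the worst case. The constant in Theorem 10 is large and has not been optimized, whereas Theorem 5 has a small constant and one more logarithm. We have not determined the exact order on the planar grid, the best error at short horizons, or the sharp bound for general digraphs.

## IX. APPENDIX

*Proof of Lemma 7:* The construction eliminates diagonally dominant subsets, as in multigrid solvers [10]. Random sets with a related hitting time property appear in [1].

*Step 1. Construction of $S$.* Call $S$ *$\theta$-good* if

$$\phi^S\le6\theta,\qquad\nu_v^S\ge\theta(L_S)_{vv}\quad(v\in S).$$

The full node set is $\theta$-good for all small $\theta$. We show that every $\theta$-good set contains a $(3\theta/2)$-good set. Starting from $\theta=(2/3)^q\tau$ with $q$ a large integer then gives a $\tau$-good set, and hence (i).

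If $|S|=1$, then $L_S=0$ and $S$ itself works. Otherwise write $d_v=(L_S)_{vv}>0$ and $c_{vw}'=-(L_S)_{vw}$ for $v\ne w$. Call $v$ *light* if $\nu_v^S<3\theta d_v/2$.

Among sets of light nodes, choose $U$ to maximize the total conductance $c'$ between $U$ and $S\setminus U$. Moving one node across this cut cannot increase it. With $c'(v,U)=\sum_{w\in U\setminus\{v\}}c_{vw}'$, this means

$$c'(v,U)\le d_v/2\quad(v\in U),\qquad c'(v,U)\ge d_v/2\quad(v\notin U\text{ light}).$$

In particular, $S'=S\setminus U$ is nonempty.

Let $u\in\mathbb R^S$ vanish on $S'$ and solve $L_Su=\nu^S$ on $U$. Then $u\ge0$, and

$$u_v=\frac{\nu_v^S}{d_v}+\sum_{w\in U\setminus\{v\}}\frac{c_{vw}'}{d_v}u_w,\qquad v\in U.$$

The first term lies in $[\theta,3\theta/2]$, and the coefficients in the sum total at most $1/2$. Hence $\theta\le u\le3\theta$ on $U$.

The vector $\phi^S+Hu$ vanishes on $S'$, and its image under $L$ equals $1$ off $S'$. It is therefore $\phi^{S'}$, and it is at most $9\theta$. Also,

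$$\nu_v^{S'}=\nu_v^S+\sum_{w\in U}c_{vw}'u_w\ge\frac32\theta d_v,\qquad v\in S'.$$

For light $v$ this uses $c'(v,U)\ge d_v/2$, and for other $v$ it is immediate.

Finally, $(L_S)_{vv}$ is the minimum of $g^{\top}Lg$ subject to $g_v=1$ and $g=0$ on $S\setminus\{v\}$. Removing constraints gives $(L_{S'})_{vv}\le d_v$. Thus $S'$ is $(3\theta/2)$-good.

*Step 2. Proof of (ii).* Let $S$ be $\tau$-good and $v\in S$. Since $|(H\psi)_k-\psi_v|\le(1-H(k,v))\operatorname{osc}\psi$,

$$\operatorname{in}(v)+\operatorname{out}(v)\le\operatorname{osc}\psi\sum_kc_{vk}(1-H(k,v))=(L_S)_{vv}\operatorname{osc}\psi\le\nu_v^S\operatorname{osc}\psi/\tau.$$

*Step 3. Proof of (iii).* For $f\in\mathbb R^S$, put $g=Hf$ and let $g^2$ be its entrywise square. Off $S$, harmonicity gives $-(Lg^2)_i=\sum_kc_{ik}(g_k-g_i)^2$. Since $\phi^S$ vanishes on $S$,

$$\sum_v\nu_v^Sf_v^2=|g|^2-(\phi^S)^{\top}Lg^2\le|g|^2+12\tau f^{\top}L_Sf.$$

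We finish with the standard disjoint support argument; see [11]. Let $f_1,\dots,f_j$ be the given functions. The map $H$ is injective, so by the Courant–Fischer theorem some nonzero $f=\sum_a\alpha_af_a$ has $|g|^2\le\tau g^{\top}Lg=\tau f^{\top}L_Sf$. Each edge of the graph of $L_S$ meets at most two supports. Therefore

$$\sum_a\alpha_a^2\sum_v\nu_v^Sf_a(v)^2\le13\tau f^{\top}L_Sf\le26\tau\sum_a\alpha_a^2f_a^{\top}L_Sf_a,$$

and at least one $f_a$ satisfies (iii). □
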